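# A DIRECT PROOF OF MATÚŠ'S THEOREM ON MARKOV PROPERTIES OVER UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matúš characterized the finite undirected graphs over which the local and global, or the pairwise and local, Markov properties agree for all systems of random variables. A shorter proof is given, working directly with the usual definitions. The main implication comes from one observation: if a graph has no induced pair of disjoint edges, then one side of every separator contains no edge.

MARKOV RANDOM FIELDS, CONDITIONAL INDEPENDENCE, FORBIDDEN INDUCED SUBGRAPHS

**1. Introduction.** Over a finite undirected graph the global Markov property implies the local one, which implies the pairwise one. The converses hold for distributions with a strictly positive density with respect to a product measure, but not in general [see Lauritzen (1996), Chapter 3].

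Matúš (1992) found the finite graphs for which no assumption on the distribution is needed. The local property always implies the global one exactly when no four vertices induce two disjoint edges. The pairwise property always implies the local one exactly when every vertex has at most one non-neighbour. His proof, the only one known to us, encodes the three properties as families of statements about pairs of single variables and compares the families in two graph lemmas. A third lemma, later called localizability [Malouche, Rajaratnam and Rolfs (2013)], is then used to identify the encoded global and local properties with the usual ones.

This note proves both characterizations without the encoding, the three lemmas or the two identifications. The implication from local to global takes one application of the chain rule to the edgeless side of a separator. The implication from pairwise to local is read off from the definitions.

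The ingredients are not new. That the variables on an edgeless set are conditionally independent given the others is the idea of the coding method of Besag (1974); see also Gauraha (2016) for positive distributions. The observation about separators is a familiar fact of graph theory, and its version for two single vertices is part of Lemma 1 of Matúš (1992). The counterexamples for the converse directions are also his.

**2. Graph-theoretic preliminaries.** Throughout, $G=(N,E)$ is a finite simple undirected graph. Juxtaposition denotes union, and a vertex is identified with its singleton. We write $\partial i$ for the set of neighbours of $i$ and put $\bar i=i\cup\partial i$. The vertices of $N-\bar i$ are the *non-neighbours* of $i$. For pairwise disjoint $I,J,K\subset N$, the set $K$ *separates* $I$ from $J$ if every path from $I$ to $J$ meets $K$.

An *induced $2K_2$* consists of four distinct vertices $i,j,k,l$ among which $ij$ and $kl$ are the only edges. As in Matúš (1992), $\mathcal G_\square$ is the class of graphs with no induced $2K_2$, and $\mathcal G_{<\triangle}$ is the class of graphs in which any three vertices span at least two edges. Two missing edges within a triple share a vertex, so $G\in\mathcal G_{<\triangle}$ means that each vertex has at most one non-neighbour.

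**3. Conditional independence.** Let $\xi=(\xi_i)_{i\in N}$ be random variables with values in arbitrary measurable spaces, and let $\xi_I=(\xi_i)_{i\in I}$. For pairwise disjoint $I,J,K$, the statement $I\perp J\mid K$ means that $P(F\mid\xi_{JK})=P(F\mid\xi_K)$ almost surely for every event $F\in\sigma(\xi_I)$. It is symmetric in $I$ and $J$, and true if either is empty. For pairwise disjoint sets the tower property of conditional expectation gives the standard rule [Dawid (1979)]

$$I\perp JL\mid K\iff I\perp L\mid K\ \text{ and }\ I\perp J\mid KL. \tag{1}$$

From left to right, (1) allows us to *weaken* a statement by deleting variables from one side or moving them into the condition. From right to left, applied repeatedly and with symmetry, it is the *chain rule*: for $A=\{a_1,\dots,a_n\}$,

$$a_t\perp B\mid Ka_1\cdots a_{t-1}\quad(t=1,\dots,n)\quad\Longrightarrow\quad A\perp B\mid K. \tag{2}$$

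For $M\subset N$, let $\xi^M$ be the system having one and the same fair coin at all vertices of $M$, and constants elsewhere. For this system,

$$I\perp J\mid K\ \text{ fails}\iff M\text{ meets both }I\text{ and }J\text{ and misses }K. \tag{3}$$

Indeed, if $M$ misses $I$ or $J$, that side is constant, and if $M$ meets $K$, the condition determines every variable. In the remaining case the statement says that the coin is independent of itself.

**4. The Markov properties.**

DEFINITION. With respect to $G$, a system $\xi$ is

- *globally Markov* if $I\perp J\mid K$ whenever $K$ separates $I$ from $J$;
- *locally Markov* if $i\perp N-\bar i\mid\partial i$ for every vertex $i$;
- *pairwise Markov* if $i\perp j\mid N-ij$ for all distinct nonadjacent $i,j$.

The first property implies the second because $\partial i$ separates $i$ from $N-\bar i$. The second implies the third by weakening. Only the reverse implications are at issue.

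PROPOSITION 1. *Every system that is locally Markov with respect to $G$ is globally Markov if and only if $G\in\mathcal G_\square$.*

PROOF. Let $G\in\mathcal G_\square$, let $\xi$ be locally Markov, and let $K$ separate $I$ from $J$. Let $A$ consist of the vertices reachable from $I$ by paths avoiding $K$, and put $B=N-AK$. Then $I\subset A$, $J\subset B$, and no edge joins $A$ to $B$.

An edge inside $A$ and an edge inside $B$ would form an induced $2K_2$. So one of the two sets, say $A=\{a_1,\dots,a_n\}$, contains no edge. Then $\partial a_t\subset K$, and the local statement at $a_t$ weakens to $a_t\perp B\mid Ka_1\cdots a_{t-1}$. By (2) we have $A\perp B\mid K$, and hence $I\perp J\mid K$.

Conversely, let $M=ijkl$ induce just the edges $ij$ and $kl$. Each vertex of $M$ has a neighbour in $M$, so $\xi^M$ is locally Markov by (3). The set $N-M$ separates $i$ from $k$, but $i\perp k\mid N-M$ fails by (3). Q.E.D.

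PROPOSITION 2. *Every system that is pairwise Markov with respect to $G$ is locally Markov if and only if $G\in\mathcal G_{<\triangle}$.*

PROOF. If $i$ has no non-neighbour, the local statement at $i$ is trivial. If it has exactly one, say $j$, that statement is the pairwise statement $i\perp j\mid N-ij$. This proves sufficiency.

Conversely, let $i$ have distinct non-neighbours $j$ and $k$, and put $M=ijk$. The complement of any pair of vertices meets $M$, so $\xi^M$ is pairwise Markov by (3). Since $M$ misses $\partial i$, the local statement at $i$ fails by (3). Q.E.D.

COROLLARY. *The three Markov properties with respect to $G$ agree for all systems if and only if $G\in\mathcal G_{<\triangle}$.*

PROOF. A vertex of an induced $2K_2$ has at least two non-neighbours, so $\mathcal G_{<\triangle}\subset\mathcal G_\square$. Apply the two propositions. Q.E.D.

**5. Remarks.** The two sufficiency proofs use only symmetry, the rule (1) and the truth of statements with an empty side. They therefore apply to every semigraphoid on $N$. The counterexamples need only variables with at most two values.

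The propositions also hold for the encoded definitions of Matúš (1992), and no translation is needed to see this. There one considers only statements $i\perp j\mid K$ with $i\ne j$ and $K\subset N-ij$. The global list consists of those in which $K$ separates $i$ from $j$, and the local list of those in which $K$ contains $\partial i$ or $\partial j$. The pairwise list is as above. Each list contains the next.

If $G\in\mathcal G_\square$ and $K$ separates $i$ from $j$, the edgeless side in the proof of Proposition 1 gives $\partial i\subset K$ or $\partial j\subset K$. So the first two lists are equal. If $G\in\mathcal G_{<\triangle}$ and $\partial i\subset K\subset N-ij$, then $j$ is the only non-neighbour of $i$ and $K=N-ij$. So the last two lists are equal. Finally, the first counterexample satisfies the local list by weakening and violates $i\perp k\mid N-M$ from the global list. The second satisfies the pairwise list and violates $i\perp j\mid\partial i$ from the local list.
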